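# The Accuracy Lost in Extracting Solutions to Global Polynomial Optimization Problems from SOS and Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an SOS/Moment relaxation computes the minimum of an $n$-variable polynomial optimization problem to within $\delta$ on every box. We determine how good a point can then be extracted in polynomial time. For fixed degree and $O(n)$ constraints, a randomized branch and bound algorithm locates, to any prescribed precision, a feasible point that is $O(\delta n^2/\log n)$-suboptimal. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm improves on this order, however it uses the relaxation or the problem data. Achieving $\delta n^{2-c}$ is NP-hard for every $c>0$. The lower bounds hold for objectives of degree 8 on parallelepipeds, with relaxations of order 22.

## I. Introduction

A *Global Polynomial Optimization* (GPO) problem asks for a minimizer in
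$$f^*:=\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\ge0,\ \ i=1,\dots,s,\tag{1}$$
where $f$ and the $g_i$ are polynomials. The Sum of Squares (SOS) and Moment relaxations [2], [3] address the *Greatest Lower Bound* (GLB) problem, which asks only for the number $f^*$. A minimizer can be read from the moments under a rank condition [5], but this condition may fail.

Mohammadi and Peet [1] proposed extracting a solution from the bounds alone, by repeatedly bisecting a box. To obtain an $\eta$-suboptimal point, their analysis requires accuracy $\eta/(l+1)$ on each box the algorithm might generate. Here $l\approx n\log_2(1/\epsilon)$ is the number of bisections and $\epsilon$ is the precision of the returned point. Their extraction guarantee therefore multiplies the relaxation error by $l+1$. In this paper, we ask how much of this loss is necessary: *if the relaxation is accurate on every box, can a comparably accurate point be found?*

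Estimating a value is known to be easier than finding a solution in some settings. Under complexity assumptions, Feige and Jozeph [6] gave linear programs that cannot be rounded efficiently to their integrality gap. Larrauri [7] proved hardness of rounding for relaxations of promise constraint satisfaction problems. These results do not provide accuracy on every subproblem, and such a hereditary hypothesis can be powerful, as Bansal [9] showed for discrepancy.

The closest work is that of Golovnev, Guo, Peters and Stephens-Davidowitz [8]. In additive terms, they proved that the best loss factor on $\{0,1\}^n$ with $q$ queries to an approximate value oracle has order $n/\log q$. Their lower bound uses an adversarial oracle and applies to algorithms that see the problem only through that oracle. It does not cover an actual relaxation, or algorithms that read the coefficients or the moments.

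We show that for GPO problems of fixed degree with $O(n)$ constraints, the optimal factor is $\Theta(n^2/\log n)$. The upper bound removes the dependence on $\epsilon$ in [1]. The lower bound assumes the randomized Exponential Time Hypothesis. It holds for the SOS/Moment subroutine of [1] itself and against all polynomial-time algorithms. The extra factor of $n$ over the Boolean case arises because each real coordinate can hide about $n$ bits.

In Sec. V we define the extraction algorithm, and in Sec. VI we bound its loss. In Sec. VII we construct the hard objective and analyze its relaxations. In Sec. VIII we prove the lower bound. We conclude in Sec. IX.

## II. Notation

A *box* is a product $A=\prod_j[\alpha_j,\beta_j]$, where $\alpha_j=\beta_j$ is allowed. Its defining polynomials are $w_j=(\beta_j-x_j)(x_j-\alpha_j)$. For a vector, $|x|$ is the Euclidean norm and $|x|_\infty$ is the maximum norm. For a polynomial, $|p|_1$ is the sum of the absolute values of its coefficients.

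## III. Problem Statement

We assume that the feasible set $S$ of (1) is nonempty and lies in a given box $A_0$ with longest edge $L_0$. For a box $A$, let $\phi(A):=\min_{S\cap A}f$, with $\min\emptyset=+\infty$.

**Definition 1.** A GLB subroutine $\lambda$ is *$\delta$-accurate* if, for every box $A$,
$$\lambda(A)\le\phi(A)\le\lambda(A)+\delta .$$
A point $x$ is an *$(\epsilon,\eta)$-solution* if some $y\in S$ satisfies $|x-y|_\infty\le\epsilon$ and $f(y)\le f^*+\eta$.

**The Extraction Problem.** An algorithm receives Problem (1), $A_0$, $\epsilon$, $\delta$ and access to a $\delta$-accurate subroutine. It must return an $(\epsilon,\eta)$-solution with probability at least $2/3$. We call $\eta/\delta$ its *loss factor*. Running time is measured in the bit length of the input, which includes $\log(1/\epsilon)$.

## IV. Background on SOS/Moment Relaxations

### A. The SOS/Moment Subroutine

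Let $k\ge\max\{2,\deg f\}$ be even. Let $M_A^{(k)}$ consist of the polynomials $\sigma_0+\sum_i\sigma_ig_i+\sum_j\sigma_j'w_j$ with SOS multipliers and with each summand of degree at most $k$. The subroutine of [1] returns
$$B_k(A):=\sup\{\lambda: f-\lambda\in M_A^{(k)}\}.$$

A *pseudo-expectation of order $k$ on $S\cap A$* is a linear functional $L$ on polynomials of degree at most $k$ such that $L(1)=1$ and $L\ge0$ on $M_A^{(k)}$. When there are no $g_i$, we call it a pseudo-expectation on $A$.

The identity $\alpha_j^2+\beta_j^2-x_j^2=2w_j+(x_j-\alpha_j-\beta_j)^2$ shows that a ball constraint can be added without changing $M_A^{(k)}$. Strong duality [10] therefore gives
$$B_k(A)=\inf_L L(f),\tag{2}$$
where the infimum is $+\infty$ if no pseudo-expectation exists.

### B. Estimates for Pseudo-Expectations

Write $\|h\|:=L(h^2)^{1/2}$. This is a seminorm on polynomials of degree at most $k/2$, and $|L(h)|\le\|h\|$. We need the following standard facts.

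**Lemma 1.** *Suppose the $g_i$ are affine, and let $L$ be a pseudo-expectation of order $k$ on $S\cap A$.*

*(a) The set $S\cap A$ is nonempty. If $\ell$ is affine and nonnegative on $S\cap A$, then $L(h^2\ell)\ge0$ whenever $\deg h<k/2$.*

*(b) We have $\|x_j-\alpha_j\|^2\le(\beta_j-\alpha_j)L(x_j-\alpha_j)\le(\beta_j-\alpha_j)^2$.*

*(c) If $A\subset[-1,1]^n$, then $\|ph\|\le|p|_1\|h\|$ whenever $\deg p+\deg h\le k/2$.*

*(d) Let $A\subset[-1,1]^n$ and $\deg p\le k/2$. Obtain $\bar p$ by substituting values $x_j^0\in[-1,1]$ for some variables of $p$. Then, with the maximum taken over those variables,*
$$\|p-\bar p\|\le\deg(p)\,|p|_1\max_j\|x_j-x_j^0\|.$$

*Proof.* (a) If $L(h^2)=0$, then $L(h^2\ell)=0$ by Cauchy–Schwarz. Otherwise let $\bar x=L(h^2x)/L(h^2)$. Then $g_i(\bar x)\ge0$, and Cauchy–Schwarz gives $w_j(\bar x)\ge L(h^2w_j)/L(h^2)\ge0$. Hence $\bar x\in S\cap A$ and $\ell(\bar x)\ge0$. Taking $h=1$ proves nonemptiness.

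(b) Use $(x_j-\alpha_j)^2+w_j=(\beta_j-\alpha_j)(x_j-\alpha_j)$ and (a).

(c) The polynomial $1-x_j^2-w_j$ is affine and nonnegative on $A$. By (a), $\|x_jh\|\le\|h\|$. Apply this repeatedly to each monomial of $p$.

(d) Substitute into each monomial one factor at a time and use (c). ∎

## V. The Slicing Branch and Bound Algorithm

Committing to a subinterval may cost $\delta$, whereas keeping all promising subintervals costs no accuracy. We therefore keep a list of intervals and commit only when it reaches length $q$. Before bisecting an interval, we test the slice through its midpoint. A good slice fixes the coordinate immediately. A bad slice separates connected components of a sublevel set, and the number of components does not depend on $\epsilon$.

### A. Parameters and Subroutine

Let $d\ge2$ bound the degrees in (1), and let $q\ge2$ be an integer. Define
$$H:=\min\{(2n+s+1)\log_2(2d),\ n\log_2(2+d(n+s+1))\},$$
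$$N:=\max\{1,\lceil\log_2(L_0/\epsilon)\rceil\},\qquad \bar r:=\Big\lceil\frac{1+\min\{H,N\}}{\log_2q}\Big\rceil .$$
For a given coordinate $i$, let $A[I]$ be the box $A$ with its $i$-th edge replaced by the interval or point $I$.

**Subroutine $\mathrm{Narrow}(A,i,\tau)$**

1. Let the list $\mathcal I$ contain only the $i$-th edge of $A$. Set $r\leftarrow0$.
2. If the intervals in $\mathcal I$ have length at most $\epsilon$, return $A[I]$ for any $I\in\mathcal I$.
3. If the midpoint $t$ of some $I\in\mathcal I$ satisfies $\lambda(A[t])\le\tau+\bar r\delta$, return $A[t]$.
4. Bisect every interval in $\mathcal I$. Keep the halves $I$ with $\lambda(A[I])\le\tau+r\delta$.
5. If $|\mathcal I|\ge q$, keep one uniformly random member and set $r\leftarrow r+1$.
6. If $r=\bar r$, restart at Step 1. Otherwise go to Step 2.

### B. Formal Definition of the Algorithm $\mathcal E_q$

1. Set $A\leftarrow A_0$ and $\tau\leftarrow\lambda(A_0)+\delta$.
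2. For $i=1,\dots,n$, set $A\leftarrow\mathrm{Narrow}(A,i,\tau)$ and then $\tau\leftarrow\tau+(\bar r+1)\delta$.
3. Return the center of $A$.

## VI. Accuracy and Complexity of $\mathcal E_q$

**Theorem 1.** *Let $\lambda$ be $\delta$-accurate. Then $\mathcal E_q$ returns an $(\epsilon,\eta)$-solution with*
$$\eta=\big(1+n(\bar r+1)\big)\delta .$$
*The expected number of calls to $\lambda$ is at most $1+6nqN$.*

*Proof.* Consider a call to Narrow with $\phi(A)\le\tau$. We claim that the list always has two properties:

- Some member satisfies $\phi(A[I])\le\tau+r\delta$.
- Every member satisfies $\phi(A[I])\le\tau+(r+1)\delta$.

Both hold initially. Step 4 preserves the first because $\lambda\le\phi$, and the second because $\phi\le\lambda+\delta$. Step 5 preserves both because it increments $r$.

Thus a box returned in Step 2 or 3 has $\phi\le\tau+(\bar r+1)\delta$, and its $i$-th edge has length at most $\epsilon$. The initial value of $\tau$ lies in $[f^*,f^*+\delta]$, so the accuracy statement follows by induction on $i$.

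We next show that each attempt ends in a restart with probability at most $1/2$. Each random choice needs at least $\log_2q$ further executions of Step 4, and an attempt has at most $N$ such executions. If $N\le H$, then $\bar r\log_2q>N$, so no restart occurs.

Suppose $H<N$. Let $E$ be the projection onto coordinate $i$ of
$$\{x\in S\cap A: f(x)\le\tau+\bar r\delta\}.$$
This set is defined by $n+s+1$ inequalities of degree at most $d$. We use two bounds of Milnor [12]. A real algebraic set in $\mathbb R^p$ defined in degree $d$ has at most $d(2d-1)^{p-1}$ components. A subset of $\mathbb R^n$ defined by weak inequalities whose degrees sum to $D$ has at most $\frac12(2+D)(1+D)^{n-1}$ components. Applying the first with squared slack variables, and the second directly, shows that $E$ has at most $2^H$ components.

A midpoint rejected in Step 3 lies outside $E$. Hence no component is ever split, and distinct list members contain disjoint sets of components. Each random choice therefore divides the expected number of retained components by at least $q$, where a finished attempt counts as retaining none.

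If the $\bar r$-th choice occurs, the first property of the list shows that at least one component is retained. By Markov's inequality, this has probability at most $2^Hq^{-\bar r}\le1/2$.

Each attempt makes at most $3qN$ calls, and each coordinate needs at most two attempts in expectation. ∎

For fixed $d$ and $s=O(n)$, we have $H=O(n)$. Taking $q=n$ then gives loss factor $O(n^2/\log n)$ for every $\epsilon$, and taking $q=2^n$ gives $O(n)$. For all $d$, $s$ and $q$, the factor is also $O(nN)$, the order obtained in [1].

The algorithm queries elongated and flat boxes that [1] does not use. These come from a finite grid, so Putinar's Positivstellensatz [4] again supplies an order $k$ at which $B_k$ is accurate to $\delta$ on all of them.

## VII. An Objective with Accurate Bounds and Hidden Solutions

Adding disjoint copies of a hard problem does not give the lower bound we want. A box can restrict all copies at once, so the relaxation errors can add up just as the extraction errors do.

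We instead give a 3-CNF formula about $n^2/b$ chances to be solved, where $b$ is its size, with each chance costing about one unit more than the previous one. On a given box, the relaxation evaluates the early chances correctly and the late chances are still available. Only a bounded number lie between these groups.

In this section we arrange this for a special class of boxes. A change of variables in Sec. VIII extends it to all boxes.

### A. Definition of the Objective

Let $\Phi$ be a 3-CNF formula with at most $b$ variables and at most $b$ clauses. Let $m\ge8$ be an integer with $b\le m\le2^b$, and set
$$J:=\lceil m/b\rceil,\qquad K:=Jm,\qquad T:=48b,\qquad \Xi:=K\,4^{(J+2)T}.$$
Note that $m^2/b\le K\le4^b$.

The vector $z$ of variables lists *inputs*, then *gates*, then *selectors*. The inputs are $u_1,\dots,u_{m+1}\in[0,1]$. The selectors are $\omega_1,\dots,\omega_{m+1},\rho_0,\dots,\rho_J\in[0,1]$.

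Each gate $y$ has an intended value $p_y/q_y$, where $p_y$ and $q_y\ge1$ are polynomials in earlier variables. Its *residual* is $r_y:=q_yy-p_y$. There are two kinds of gates.

**Rotation gates** range over $[-1,1]$. With the abbreviation $v=(u_1+\dots+u_m)/m$, their intended values are
$$c_0=\frac{1-v^2}{1+v^2},\qquad s_0=\frac{2v}{1+v^2},$$
$$c_{t+1}=2c_t^2-1,\qquad s_{t+1}=2c_ts_t(2-c_t^2-s_t^2)\qquad(0\le t<(J+1)T).$$
When the residuals vanish, $(c_t,s_t)=(\cos2^t\vartheta,\sin2^t\vartheta)$ with $\vartheta=2\arctan v$.

**Test gates** range over $[0,1]$. For $j=1,\dots,J$, test $j$ reads the signs of $c_{jT},c_{jT+5},\dots,c_{jT+5(b-1)}$ as a truth assignment. To a positive literal it assigns $\ell=(1-c)/2$, and to a negated literal $\ell=(1+c)/2$, where $c$ is the corresponding cosine. Let $\chi(a)=1-(1-a^2)^2$, an amplifying polynomial of the kind used by Valiant [13]. The test has three stages:

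1. For each clause, compute $g=(1-\ell_1\ell_2\ell_3)^{16}$ using one cubic gate and four squarings.
2. Starting from $a=1$, replace $a$ by $\chi(ag)$ for each clause, using two gates per clause.
3. Apply $\chi$ another $b$ times, and call the last gate $Y_j$.

Each test has at most $8b$ gates. We also write $Y_0:=u_{m+1}$.

Let $\Omega=\prod_r\Omega_r$ be the product of the ranges of all variables. Its dimension is $n=\Theta(m)$. At every point of $\Omega$, the intended value of each gate lies in that gate's range. For $s_{t+1}$ this follows from $|2cs|\le c^2+s^2\le2$, and for the other gates it is immediate.

Define the affine costs
$$U_i:=J(i-1)+\Xi\sum_{t>i}u_t\quad(1\le i\le m+1),\qquad V_j:=j+K(1-Y_j)\quad(0\le j\le J).$$
The objective is the degree-8 polynomial $F:=\Lambda P+G$, where
$$P:=\sum_yr_y^2+(|\omega|^2-1)^2+(|\rho|^2-1)^2,\qquad G:=\sum_i\omega_i^2U_i+\sum_j\rho_j^2V_j .$$
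Note that $|G|_1=2^{O(n)}$.

**Choice of $\Lambda$.** Call a quantity *negligible*, written $\mathrm{negl}$, if its absolute value is at most $2^{cn}\Lambda^{-1/c}$ for an absolute constant $c$. Multiplying by $2^{O(n)}$ and taking a square root preserve negligibility, and we use each operation a bounded number of times. We fix $\Lambda=2^{c'n}$, where the absolute integer $c'$ is large enough that the negligible terms in our conclusions are below $1/100$.

For an input vector $u$, we write $Y_j[u]$, $U_i[u]$ and $V_j[u]$ for the values obtained when all residuals vanish.

### B. Properties of the Tests

**Lemma 2.** *Let $1\le j\le J$.*

*(a) Suppose $\Phi$ is satisfiable. Let one input $u_i$, with $i\le m$, range over an interval of length at least $2^{-(j-1)T}$, the other inputs being fixed. Then some value of $u_i$ gives $V_j[u]\le j+1$.*

*(b) If $Y_j[u]>1/8$, then every clause has a literal whose cosine in test $j$ has the satisfying sign and absolute value greater than $0.1$.*

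*Proof.* On $[0,1]$ we have $\chi(a)\le2a^2$ and $1-\chi(a)\le4(1-a)^2$.

(a) Since $d\vartheta/dv\ge1$, the angle $2^{jT}\vartheta$ covers an interval of length at least $2^T/m\ge8$. Any interval of length 8 contains an interval of length $1/4$ centered at a prescribed residue, $0$ or $\pi$, modulo $2\pi$. Five doublings stretch this smaller interval to length 8.

Repeating this $b$ times encodes a satisfying assignment, with $\ell\le\sin^2(1/16)\le2^{-8}$ for every true literal. Then $g\ge15/16$ for every clause, and by induction $a\ge15/16$ throughout the second stage. The last stage gives $4(1-Y_j)\le4^{-2^b}\le1/K$.

(b) Otherwise some clause has $\ell_1,\ell_2,\ell_3\ge0.45$, so that $g\le1/4$. From that clause onward, $a\le1/8$. ∎

Next we estimate how errors propagate in the relaxation. Let $L$ be a pseudo-expectation of order at least 8 on a box in $\Omega$, and let $z^0\in\Omega$ satisfy $r_y(z^0)=0$. Then
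$$q_y(z^0)(y-y^0)=r_y+(p_y-p_y(z^0))-y\,(q_y-q_y(z^0)).$$
Lemma 1(c),(d) and inspection of the gates give
$$\|y-y^0\|\le\|r_y\|+32\max_r\|z_r-z_r^0\|,\tag{3}$$
where the maximum is over the arguments of the gate.

For the rotation gates, a factor of 32 per step is too large. The next lemma shows that a relaxation of fixed order certifies the true factor of 2.

**Lemma 3.** *Let $L$ be a pseudo-expectation of order 16 on a box in $\Omega$, with every $\|r_y\|$ negligible. Let $1\le j\le J$, and let $u^0$ be an input vector with $\|u_t-u_t^0\|\le2^{-(j+2)T}$ for all $t\le m$. Then*
$$L(V_j)\ge V_j[u^0]-1-\mathrm{negl}.$$

*Proof.* A superscript $0$ denotes the exact gate value at $u^0$. Let $\psi_t=c_t^2+s_t^2-1$.

We first show that $\|\psi_t\|$ is negligible. We have
$$(1+v^2)^2\psi_0=r_{c_0}\big((1+v^2)c_0+1-v^2\big)+r_{s_0}\big((1+v^2)s_0+2v\big).$$
Since $(1+v^2)^4-1$ is SOS, $\|\psi_0\|\le\|(1+v^2)^2\psi_0\|$, which is negligible by Lemma 1(c). If $\hat c,\hat s$ are the intended values of $c_{t+1},s_{t+1}$, then
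$$\psi_{t+1}=(\hat c^2+\hat s^2-1)+r_{c_{t+1}}(c_{t+1}+\hat c)+r_{s_{t+1}}(s_{t+1}+\hat s).$$
The first term vanishes on the unit circle, so it is a fixed polynomial multiple of $\psi_t$. All terms have degree at most 8. Hence $\|\psi_{t+1}\|\le O(1)\|\psi_t\|+\mathrm{negl}$, and the claim follows because $t\le n$.

Now let $e_t=1-c_tc_t^0-s_ts_t^0$. Then
$$D_t^2:=\|c_t-c_t^0\|^2+\|s_t-s_t^0\|^2=2L(e_t)+L(\psi_t).$$
On the unit circle, $1-e_t$ is the cosine of the angle between $(c_t,s_t)$ and $(c_t^0,s_t^0)$. By the double-angle formula,
$$e_{t+1}-(4e_t-2e_t^2)$$
is a combination of $\psi_t$, $r_{c_{t+1}}$ and $r_{s_{t+1}}$, with terms of degree at most 4 and bounded coefficients. Since $L(e_t^2)\ge0$, we obtain $L(e_{t+1})\le4L(e_t)+\mathrm{negl}$. Therefore
$$D_t\le2^tD_0+\mathrm{negl}.$$

By (3), $D_0\le64\cdot2^{-(j+2)T}+\mathrm{negl}$. Test $j$ reads only indices $t<(j+1)T$, and for these $D_t\le64\cdot2^{-T}+\mathrm{negl}$. Applying (3) to the at most $8b$ gates of the test gives
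$$\|Y_j-Y_j^0\|\le2^{40b+6-48b}+\mathrm{negl}\le1/K+\mathrm{negl}.$$
Multiplying by $K$ proves the lemma. ∎

### C. Accuracy on Prefix Boxes

A *prefix box* is a subset of $\Omega$ of the form
$$Q=\{z_1^0\}\times\dots\times\{z_{\nu-1}^0\}\times[\alpha,\beta]\times\Omega_{\nu+1}\times\dots\times\Omega_n .$$
We call $z_\nu$ its *active* variable.

**Lemma 4.** *Suppose $\Phi$ is satisfiable. Let $L$ be a pseudo-expectation of order 20 on a prefix box $Q$, and let $\mu=\min_QF$. Then $L(F)\ge\mu-5$.*

*Proof.* By Lemma 1(b),(d), the fixed variables may be replaced by their values.

**Case 1: The active variable is a selector.** All residuals and costs are constants. Give each selector the value of its seminorm. This defines a point of $Q$, since a selector $\omega_i$ with edge $[\alpha',\beta']\subset[0,1]$ satisfies
$$\alpha'\le L(\omega_i)\le\|\omega_i\|\le\alpha'+\|\omega_i-\alpha'\|\le\beta',$$
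and likewise for $\rho_j$. At this point $G$ equals $L(G)$, and $P\le L(P)$ by Cauchy–Schwarz. Thus $\mu\le L(F)$.

**Case 2: The active variable is a gate $y$.** Extend the fixed coordinates to a point $z^0\in Q$ as follows. Let $y^0$ be the point of $[\alpha,\beta]$ nearest to the constant $p_y/q_y$. Give later gates their intended values. Let $\omega$ and $\rho$ be coordinate unit vectors selecting the smallest $U_i$ and the smallest $V_j$.

The affine function $(y-y^0)(y^0-p_y/q_y)$ is nonnegative on $Q$, so $L(r_y^2)\ge r_y(z^0)^2+\|y-y^0\|^2$. Consequently,
$$L(P)-P(z^0)\ge\|y-y^0\|^2+\sum_{y'\text{ after }y}\|r_{y'}\|^2+\big\||\omega|^2-1\big\|^2+\big\||\rho|^2-1\big\|^2 .$$

We may assume $L(F)\le F(z^0)$. The left side is then at most $2|G|_1/\Lambda$, so each term on the right is negligible. By (3), every gate is negligibly close in seminorm to its value at $z^0$. It follows that
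$$L(G)=\sum_iL(\omega_i^2)U_i(z^0)+\sum_jL(\rho_j^2)V_j(z^0)+\mathrm{negl}\ge G(z^0)-\mathrm{negl}.$$
Since $L(P)\ge P(z^0)$, we conclude that $L(F)\ge\mu-\mathrm{negl}$.

**Case 3: The active variable is an input $u_\nu$.** All gates and selectors are unrestricted. Hence
$$\mu\le U_i[u]+V_j[u]\quad\text{for all }i,j\text{ and all inputs }u\text{ allowed by }Q.\tag{4}$$
We also have
$$\mu\le J(i-1)+2\qquad\text{for }\nu<i\le m+1.\tag{5}$$
For $i\le m$, this follows by setting the inputs after $u_i$ to zero and using Lemma 2(a) with $j=1$. For $i=m+1$, take $u_{m+1}=1$ and $j=0$.

We may assume $L(F)\le\mu$, which gives $L(P)\le2^{O(n)}/\Lambda$. The weights $\pi_{ij}=L(\omega_i^2\rho_j^2)$ then sum to $1+\mathrm{negl}$, and
$$L(F)\ge L(G)=\sum_{i,j}L\big(\omega_i^2\rho_j^2(U_i+V_j)\big)+\mathrm{negl}.$$
Each summand is nonnegative by Lemma 1(a). The pairs with $\pi_{ij}<\Lambda^{-1/2}$ have negligible total weight.

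For any other pair, we reweight as in [11] and set $L'(h)=L(\omega_i^2\rho_j^2h)/\pi_{ij}$. This is a pseudo-expectation of order 16 on $Q$. By Lemma 1(c), $L'(r_y^2)\le\Lambda^{1/2}L(r_y^2)$ is negligible. Since $0\le\mu\le2^{O(n)}$, it suffices to prove
$$L'(U_i+V_j)\ge\mu-4-\mathrm{negl}.\tag{6}$$
From here on, seminorms refer to $L'$.

Lemma 1(a) gives
$$L'(U_i)\ge J(i-1),\qquad L'(V_j)\ge j.\tag{7}$$
If $i>\nu$, then (5) and (7) prove (6). Assume therefore that $i\le\nu$.

Let $u^0$ consist of the lower endpoints of the input edges of $Q$. Then
$$L'(U_i)=U_i[u^0]+\Xi\sum_{t>i}L'(u_t-u_t^0),$$
and each term of the sum is nonnegative. If $L'(U_i)\ge U_i[u^0]+K$, then (6) follows from (4), (7) and $V_j[u^0]\le j+K$. Otherwise Lemma 1(b) gives, for all $t>i$,
$$\|u_t-u_t^0\|\le\sqrt{K/\Xi}=2^{-(J+2)T}.\tag{8}$$
Inputs before $u_\nu$ are fixed, so (8) can fail only for $t=i=\nu$.

Suppose $j=0$. If $i\le m$, then (8) holds for $u_{m+1}$. Hence $L'(V_0)\ge V_0[u^0]-1$, and (4) proves (6). If $i=\nu=m+1$, then $U_i=K$ and $L'(V_0)\ge K(1-\beta)$. Now (4) with $u_{m+1}=\beta$ proves (6).

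Suppose $j\ge1$. Lemma 3 and (4) prove (6) whenever the hypothesis of that lemma holds. By (8) and Lemma 1(b), it holds unless
$$i=\nu\le m\quad\text{and}\quad\beta-\alpha>2^{-(j+2)T}.$$
In this remaining situation we claim that $\mu\le J(i-1)+j+4$. If $j+3\le J$, set the later inputs to zero and apply Lemma 2(a) to test $j+3$. If $j+3>J$, apply (5) with $i+1$ in place of $i$. The claim and (7) prove (6). ∎

## VIII. Complexity of Extraction

Lemma 5 in the Appendix gives a linear change of variables under which every box that meets the feasible set cuts out an approximate prefix box. Combining it with Lemma 4 gives the main result.

**Theorem 2.** *Given $\Phi$, $b$ and $m$ as in Sec. VII, one can construct in time polynomial in $m$ a rational GPO problem and a rational $\epsilon>0$. The problem has $n=\Theta(m)$ variables, an objective of degree 8, and $2n$ affine constraints defining a parallelepiped in $[-1,1]^n$. If $\Phi$ is satisfiable, then the following hold.*

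*(a) The subroutine $B_{22}$ is 6-accurate.*

*(b) From any $(\epsilon,\,m^2/(2b))$-solution, a satisfying assignment of $\Phi$ can be computed in polynomial time.*

*(c) A 9-accurate subroutine, obtained from $B_{22}$, can be evaluated on rational boxes in polynomial time.*

*Proof.* Let $\theta=1/(32|F|_1)$, and take $\Gamma$, $R$ and $W$ from Lemma 5. Set
$$S=\{x:W^{-1}x\in\Omega\},\qquad f(x)=F(W^{-1}x),\qquad\epsilon=\frac1{20\Gamma R^n}.$$
All data have polynomial bit length, and $S\subset[-1,1]^n$.

(a) Let $L$ be a pseudo-expectation of order 22 on $S\cap A$, written in the variables $z=W^{-1}x$. By Lemma 1(a), the set $Z=\{z\in\Omega:Wz\in A\}$ is nonempty. Let $Q$ and $\hat Q$ be the boxes given by Lemma 5.

For an edge $[\alpha,\beta]$ of $\hat Q$, the functions $z_r-\alpha$ and $\beta-z_r$ are nonnegative on $Z$, and
$$(\beta-\alpha)(z_r-\alpha)(\beta-z_r)=(z_r-\alpha)^2(\beta-z_r)+(\beta-z_r)^2(z_r-\alpha).$$
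By Lemma 1(a), with a limit when $\alpha=\beta$, the functional $L$ is a pseudo-expectation of order 20 on $\hat Q$.

Define $\bar L$ by substituting the fixed coordinates of $Q$ and then applying $L$. This is a pseudo-expectation of order 20 on $Q$. Lemma 1(b),(d) and Lemma 4 give
$$L(F)\ge\bar L(F)-8|F|_1\theta\ge\min_QF-5-8|F|_1\theta .$$
Every point of $Q$ is within $3\theta$ of $Z$, so $\phi(A)\le\min_QF+24|F|_1\theta$. Hence $L(F)\ge\phi(A)-6$, and (2) proves (a).

(b) Lemma 2(a), with $i=j=1$ and the other inputs zero, gives $f^*\le2$. Let $x$ be the given solution. Since $W^{-1}$ has operator norm at most $\Gamma R^n$ in the maximum norm, there is a point $z\in\Omega$ with
$$|z-W^{-1}x|_\infty\le0.05,\qquad F(z)\le2+K/2\le3K/4.$$

Since $G\ge0$ on $\Omega$, we have $P(z)\le K/\Lambda$. Thus $|\omega|^2$ and $|\rho|^2$ are negligibly close to 1, and some pair satisfies $U_i(z)+V_j(z)<0.8K$. Since $U_i+V_0\ge K$ on $\Omega$ for every $i$, this pair has $j\ge1$ and $Y_j>0.2$.

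By (3), applied to evaluation at $z$, every gate is within $0.01$ of its exact value. Lemma 2(b) therefore applies to test $j$. The coordinates of $W^{-1}x$ read by that test are within $0.06$ of the exact cosines, so their signs satisfy $\Phi$. We find the assignment by trying all $J$ tests.

(c) Replace $A$ by $A\cap[-1,1]^n$. Use linear programming to decide whether $S\cap A$ is empty, and return $+\infty$ if it is. Otherwise enlarge $A$ to a box $A'$ with endpoints in $2^{-p}\mathbb Z$, moving each endpoint outward by between $2^{-p}$ and $2^{1-p}$.

Hoffman's bound [15] says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. This constant depends only on the constraint matrix, and here it is $2^{\mathrm{poly}(n)}$ by Cramer's rule. Thus some $p=\mathrm{poly}(n)$ ensures $\phi(A)-1\le\phi(A')\le\phi(A)$.

The set $S\cap A'$ is a full-dimensional polytope of polynomial bit length. For such a feasible set with a ball constraint, a fixed-order SOS bound can be computed to additive error 1 in polynomial time [14, Theorem 8 and Corollary 12]. Compute $B_{22}(A')$ in this way and subtract 1. By (a), the result lies in $[\phi(A)-9,\phi(A)]$. ∎

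The randomized Exponential Time Hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-CNF formulas with at most $b$ variables and clauses in time $O(2^{cb})$. The sparsification lemma [16] makes this equivalent to the usual formulation in the number of variables.

**Corollary 1.** *Consider the Extraction Problem with fixed degree $d\ge8$ and at most $2n$ constraints.*

*(a) Loss factor $O(n^2/\log n)$ is achievable in randomized polynomial time. Under rETH, loss factor $o(n^2/\log n)$ is not.*

*(b) Loss factor $O(n)$ is achievable in time $2^{O(n)}$ times a polynomial in the input length. Under rETH, $2^{O(n)}$ cannot be replaced by $2^{o(n)}$.*

*(c) For every $c>0$, achieving loss factor $n^{2-c}$ is NP-hard.*

*The lower bounds hold even for algorithms that need only succeed when $B_{22}$ is $\delta$-accurate.*

*Proof.* The upper bounds follow from Theorem 1 and Markov's inequality.

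For the lower bounds, run the algorithm on the problem of Theorem 2 with $\delta=9$, answering its queries by Theorem 2(c). Stop it at its time bound and check the decoded assignments. If its loss factor is at most $m^2/(18b)$, this decides whether $\Phi$ is satisfiable. It remains to choose $m$.

For (a), fix $0<\gamma<1$ and take $m=\lceil2^{\gamma b}\rceil$. Then $m^2/b=\Omega(\gamma n^2/\log n)$, so the reduction succeeds for all large $b$. It takes time $2^{O(\gamma b)}$, with an implied constant independent of $\gamma$. A small enough $\gamma$ contradicts rETH.

For (b), take $m$ to be a sufficiently large constant multiple of $b$. For (c), assume $c\le1$ and take $m=\lceil b^{2/c}\rceil$, so that $m^2/b\ge m^{2-c/2}$. ∎

## IX. Conclusion

We have determined, under rETH, the accuracy lost when solutions are extracted in polynomial time from bounds that are accurate on every box. For fixed degree and a linear number of constraints, the loss factor has order $n^2/\log n$. The dependence on precision in [1] can be removed, but the dependence on dimension cannot, even with access to the moments and the coefficients.

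The hard problems are ill-conditioned, and their solutions must be located to polynomially many bits. Some such precision is necessary, since Theorem 1 gives loss $o(n^2/\log n)$ whenever $\log(L_0/\epsilon)=o(n)$. We have not optimized the degree 8 or the order 22. We leave open the optimal loss for well-conditioned problems, and whether the bound of Theorem 1 can be achieved deterministically.

## Appendix

The following lemma combines lexicographic perturbation, as used in linear programming [17], with the nonvanishing of Vandermonde minors, as used in secret sharing [18]. Distances and operator norms refer to the maximum norm.

**Lemma 5.** *Let $0<\theta\le1/2$, and define*
$$\Gamma=n^{n^2},\qquad R=\lceil4\Gamma^4/\theta^2\rceil,\qquad W=\big((i/R)^r\big)_{i,r=1}^n .$$
*Then $W$ is invertible, and $W^{-1}$ has norm at most $\Gamma R^n$. For every box $A$ such that $Z=\{z\in\Omega:Wz\in A\}$ is nonempty, there is a prefix box $Q$ with the following properties.*

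*(a) The set $Z$ lies in a box $\hat Q\subset\Omega$ obtained by extending each fixed coordinate of $Q$ upward by at most $\theta$.*

*(b) Every point of $Q$ is within $3\theta$ of $Z$.*

*Proof.* Every square submatrix of $(i^r)_{i,r=1}^n$ is nonsingular. Indeed, by Descartes' rule of signs, a nonzero polynomial with at most $p$ terms has fewer than $p$ positive roots. By Cramer's rule, a nonsingular integer matrix of size at most $n$, with entries bounded by $n^n$, has an inverse of norm at most $n!\,n^{n(n-1)}\le\Gamma$. This proves the statement about $W^{-1}$.

Let $[\alpha_r,\beta_r]$ be the range of $z_r$ on $Z$. If all these intervals have length at most $\theta$, take $Q=\{(\alpha_1,\dots,\alpha_n)\}$, with every coordinate fixed. Otherwise let $\nu$ be the first index with $\beta_\nu-\alpha_\nu>\theta$, and take
$$Q=\{\alpha_1\}\times\dots\times\{\alpha_{\nu-1}\}\times[\alpha_\nu,\beta_\nu]\times\Omega_{\nu+1}\times\dots\times\Omega_n .$$
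Part (a) is immediate, as is part (b) in the first case. We prove (b) in the second case.

Use the coordinates $\xi_r=R^{-r}z_r$, and consider the $n+\nu$ linear forms
$$(Wz)_i=\sum_ri^r\xi_r\quad(1\le i\le n),\qquad\xi_1,\dots,\xi_\nu .$$
Each has coefficient sum at most $\Gamma$. Any $\nu$ of them, restricted to the first $\nu$ coordinates, give a nonsingular integer matrix, since expanding along unit rows leaves a minor of $(i^r)$. Hence, for any set $\mathcal G$ of $\nu$ forms and any vector with $|\xi_r|\le2R^{-\nu-1}$ for $r>\nu$,
$$\max_r|\xi_r|\le\Gamma\max_{\ell\in\mathcal G}|\ell(\xi)|+2\Gamma^2R^{-\nu-1}.\tag{9}$$

Choose $z^-,z^+\in Z$ with $z_\nu^-=\alpha_\nu$ and $z_\nu^+=\beta_\nu$. Let $\sigma=\theta R^{-\nu}/(2\Gamma)$, and call a form *tight* if its values at these two points differ by at most $\sigma$. If $\nu$ forms were tight, then (9) applied to $z^+-z^-$ would give $\beta_\nu-\alpha_\nu\le\theta$. We can therefore choose a set $\mathcal G$ of $\nu$ forms containing all tight ones.

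Let $z^*\in Q$. Choose $t\in[\theta,1-\theta]$ so that $\bar z=(1-t)z^-+tz^+$ satisfies $|\bar z_\nu-z_\nu^*|\le2\theta$. Let $z'$ be the unique point that agrees with $z^*$ in the coordinates after $\nu$ and with $\bar z$ on all forms in $\mathcal G$.

By (9), every $\xi$-coordinate of $z'-\bar z$ has absolute value at most $2\Gamma^2R^{-\nu-1}$. Passing from $\bar z$ to $z'$ thus changes each form by at most
$$2\Gamma^3R^{-\nu-1}\le\theta\sigma .$$
A form outside $\mathcal G$ is not tight, so its value at $\bar z$ is at least $\theta\sigma$ away from its values at both $z^-$ and $z^+$. A form in $\mathcal G$ does not change. Consequently, the value of every form at $z'$ lies between its values at $z^-$ and $z^+$. This gives $Wz'\in A$ and $z'\in\Omega$, so $z'\in Z$.

Finally, for $r\le\nu$ we have $|z_r'-\bar z_r|\le2\Gamma^2/R\le\theta$ and $|\bar z_r-z_r^*|\le2\theta$. Hence $|z'-z^*|_\infty\le3\theta$. ∎
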